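# A Uniformly Consistent Estimator of Causal Structure and Effects with Hidden Confounders Under the *k*-Tight-Faithfulness Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes and Zhang (2014) obtained uniformly consistent causal inference for linear Gaussian models with arbitrarily weak edges under the *k*-Triangle-Faithfulness Assumption, and Wang and Spirtes (2021) proposed a nonparametric version. Both exclude hidden confounders, and when paths cancel, their estimators may only answer "can't tell". We remove both limitations. Call a cycle of a maximal ancestral graph *tight* if it has at most three non-colliders. We show that if faithfulness holds around tight cycles, and single paths are non-degenerate, then every other violation of faithfulness can be corrected and the Markov equivalence class is identified. Among linear Gaussian models with hidden confounders and no tight cycle, the class is identified for all nonzero parameter values, with no faithfulness assumption. The number three cannot be lowered. For smooth nonparametric models with hidden confounders and arbitrarily weak edges, a quantitative form of the assumption gives an estimator that never abstains about structure. With probability tending to one uniformly, it returns the exact equivalence class of the true graph with only vanishingly weak edges deleted, and it estimates every causal effect that this class identifies.

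## 1 Introduction

Robins et al. (2003) showed that the Causal Markov and Faithfulness Assumptions do not permit uniformly consistent inference of causal structure. Strong Faithfulness restores uniform consistency, with or without hidden variables (Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007; Colombo et al., 2012). However, it forbids weak edges and fails on much of the parameter space (Uhler et al., 2013). The *k*-Triangle-Faithfulness Assumption of Spirtes and Zhang (2014) allows weak edges and restricts only triangles. Wang and Spirtes (2021) take it to nonparametric models and ask whether causal sufficiency can be dropped. Zhao (2026) studies confidence intervals under it, for causally sufficient linear Gaussian models.

This approach has a second limitation. Triangle-Faithfulness makes the remaining violations of faithfulness *detectable*, but detecting a violation does not tell us what the graph is. Consider the linear model

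$$I\to X\leftrightarrow A\leftarrow J,\qquad A\to B\to C\to Y\leftarrow X,$$

where $X\leftrightarrow A$ stands for a hidden common cause. For suitable coefficients the confounding through $A,B,C$ exactly cancels the effect of $X$ on $Y$. Then $X$ and $Y$ are independent, and the FCI algorithm (Spirtes et al., 2000) deletes the edge $X\to Y$ even with infinite data.

We show that such violations can be *corrected*. What matters is the number of non-colliders on the cycle along which the cancellation occurs. The cycle above has four, and four is enough. Our results are as follows.

1. We give an algorithm that computes every m-separation of the true graph from an unfaithful independence oracle. The oracle must detect dependence only around cycles with at most three non-colliders and along certain single paths (Theorem 2.5).
2. In linear Gaussian models the condition on single paths is automatic. Graphs without tight cycles can therefore be learned with no faithfulness assumption. For bounded Markov blankets and coefficients bounded away from zero, this takes polynomial time and logarithmically many samples (Theorem 3.2). For a fixed number of variables it holds uniformly over arbitrarily weak edges (Corollary 4.3).
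3. In nonparametric models with hidden confounders and arbitrarily weak edges, structure and effects can be estimated uniformly consistently. The estimator withholds only effects that the recovered equivalence class does not identify (Theorems 4.2 and 4.4).

The price is an assumption that covers more than triangles. Proposition 3.3 shows that some such price is unavoidable.

## 2 The Basic Assumptions for Causal Discovery

### 2.1 MAG and Causal Markov Condition

Let $\mathbf V$ be a set of $d$ measured variables. Our graphs have directed and bidirected edges, with at most one edge between two vertices. We write $An(\cdot)$ for ancestors, counting each vertex as its own ancestor, and $G_{\mathbf A}$ for the subgraph induced on $\mathbf A$. A **sink** is a vertex without children. A graph is **ancestral** if no edge has an arrowhead at an ancestor of its other endpoint.

A **trail** is a walk that repeats no edge, and a **path** is a walk that repeats no vertex. An inner occurrence of a vertex on a walk is a **collider** if both of its edges have arrowheads at it, and a **non-collider** otherwise. The same terms apply to the vertices of a cycle. Cycles need not be directed.

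A **collider path** is a path without non-colliders; a single edge is one. By deleting loops, any walk without non-colliders between two distinct vertices yields a collider path between them. The **augmented graph** is the undirected graph that joins two vertices when there is a collider path between them.

A walk is **open** given $\mathbf S$ if its colliders are in $\mathbf S$ and its non-colliders are not. The set $\mathbf S$ **m-separates** $X$ and $Y$ if no walk between them is open given $\mathbf S$. This is equivalent to the usual definition by paths. A **maximal ancestral graph** (MAG) is an ancestral graph in which every non-adjacent pair is m-separated by some set. Two MAGs are **Markov equivalent** if they have the same m-separations, and $[G]$ denotes the class of $G$.

We use three facts from Richardson and Spirtes (2002).

- **(F1)** In an ancestral graph, $\mathbf S$ m-separates $X$ and $Y$ if and only if it separates them in the augmented graph of the subgraph induced on $An(\mathbf S\cup\{X,Y\})$.
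- **(F2)** An ancestral graph is maximal if and only if no non-adjacent $X,Y$ are joined by a collider path inside $An(\{X,Y\})$. In particular, induced subgraphs of MAGs are MAGs.
- **(F3)** Every directed acyclic graph (DAG) over $\mathbf V$ and any hidden variables has a MAG over $\mathbf V$ with the same separations and ancestor relations among $\mathbf V$.

**Causal Markov Assumption:** Every m-separation in the true MAG $G$ is a conditional independence in the distribution of $\mathbf V$.

Let $\Delta\ge1$ bound the degrees of the augmented graph of $G$, that is, the sizes of the Markov blankets. The value $\Delta=d$ is always allowed. By (F1) and (F2), non-adjacent $X,Y$ are m-separated by a subset of $An(\{X,Y\})$ of size at most $\Delta$, namely the neighbors of $X$ in the augmented graph of that ancestor set. The same holds in every $G_{\mathbf A}$.

The following notion is due to Mokhtarian et al. (2021) for DAGs and Akbari et al. (2021) for MAGs. A vertex $W$ is **removable** if the following holds. Whenever a collider path runs from $X$ to $W$, and $Z$ is a vertex off the path such that every vertex of the path other than $X$ is a parent of $Z$, then $X$ is adjacent to $Z$. Every sink is removable. The next lemma is theirs too. We include a proof because we also need it for graphs that are not maximal.

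**Lemma 2.1.** *If $W$ is removable in an ancestral graph $H$, then $H$ and $H-W$ have the same m-separations among the vertices other than $W$.*

*Proof.* An open walk in $H-W$ is open in $H$. Conversely, let $W\notin\mathbf S\cup\{X,Y\}$, take a shortest walk in $H$ between $X$ and $Y$ that is open given $\mathbf S$, and suppose it visits $W$. The visit is a non-collider, so in one of its two directions the walk reads $\dots,Q_2,Q_1,W\to Z,\dots$. We may assume that $Z$ is not a parent of $Q_1$. If it is, then $W$ is an ancestor of $Q_1$, so $W\to Q_1$, and we use the other direction.

Suppose $Q_1=Z$, and cut out $Z\leftarrow W\to Z$. If $Z\in\mathbf S$, both outer edges point into $Z$, and otherwise neither does. So the shorter walk is open, a contradiction.

Suppose $Q_1\ne Z$. Let $j$ be the least index for which $Q_j$ is not both a collider on the walk and a parent of $Z$. If $j\ge2$, the edge from $Q_j$ has an arrowhead at $Q_{j-1}$, which is a parent of $Z$. Hence $Q_j$ is neither $Z$ nor a child of $Z$. This also holds for $j=1$, by our choices.

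Next, $Q_j$ is adjacent to $Z$. This is clear if $Q_j=W$. Otherwise the stretch from $Q_j$ to $W$ contains a collider path to which removability applies. Replace the stretch from $Q_j$ to $Z$ by this edge, which has an arrowhead at $Z$.

- If the edge is $Q_j\to Z$, then $Q_j$ was an endpoint or a non-collider by the choice of $j$, and it remains so.
- If the edge is $Q_j\leftrightarrow Z$, then $Q_j$ is not an ancestor of $Z$. So the first edge of the old stretch also had an arrowhead at $Q_j$.

In both cases we obtain a shorter open walk, a contradiction. ∎

A **core** of $G$ is a set obtained from $\mathbf V$ by repeatedly deleting a vertex that is removable in the current induced subgraph. By Lemma 2.1, $G$ and $G_{\mathbf A}$ have the same m-separations within any core $\mathbf A$.

### 2.2 Faithfulness, its weakenings and Tight-Faithfulness

The Causal Faithfulness Assumption says that the m-separations are the only conditional independences. It has been weakened in several ways.

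- Adjacency-Faithfulness (Ramsey et al., 2006) and restricted faithfulness for MAGs (Bernstein et al., 2020) forbid the cancellation of any edge, so they exclude the example of Section 1.
- Triangle-Faithfulness (Zhang and Spirtes, 2008) allows such cancellations, but guarantees only that they are detectable.
- Sparsity assumptions (Raskutti and Uhler, 2018; Zhalama et al., 2019) postulate that the true graph is among the simplest that fit the distribution.
- Local methods (Chen et al., 2023) rely on long paths contributing little dependence.

We allow long paths to be strong and to cancel exactly.

A path $\pi$ is **contested** if there is a trail $\rho\ne\pi$ with the same endpoints such that $\pi$ and $\rho$ together have at most one non-collider. For example, each edge of a triangle is contested. A cycle is **tight** if it has at most three non-colliders. In a DAG no two colliders are adjacent, so tight cycles have length at most six.

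**Lemma 2.2.** *A graph has a contested path if and only if it has a tight cycle.*

*Proof.* Given a tight cycle, split it into two paths at two vertices, chosen to be non-colliders as far as possible. Each path contests the other.

Conversely, let $\rho$ contest $\pi$. If $\rho$ repeats a vertex, a shortest closed stretch of $\rho$ is a cycle. Its non-colliders are at most its base vertex and one other. If $\rho$ is a path, follow $\pi$ from the vertex where it first leaves $\rho$ until it next meets $\rho$, and return along $\rho$. The non-colliders of this cycle are at most the two junctions and one other. ∎

A *statement* is a triple $(X,Y\mid\mathbf S)$ with $X\neq Y$ and $X,Y\notin\mathbf S$. It is **protected** in $G$ in each of the following cases.

- **(P1)** A contested path between $X$ and $Y$ is open given $\mathbf S$.
- **(P2)** $X$ and $Y$ are joined by an edge that belongs to a contested path with two edges.
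- **(P3)** $\mathbf A=\mathbf S\cup\{X,Y\}$ is a core, and $G_{\mathbf A}$ has a collider path between $X$ and $Y$.

**Tight-Faithfulness Assumption:** In cases (P1) and (P2), $X$ and $Y$ are dependent given $\mathbf S$.

**Non-Degeneracy Assumption:** In case (P3), $X$ and $Y$ are dependent given $\mathbf S$.

Faithfulness implies both assumptions. Tight-Faithfulness is vacuous when there is no tight cycle.

Non-Degeneracy adds something only for uncontested collider paths. It excludes, for example, edges with no effect and a noisy exclusive-or of two fair bits. When there is no tight cycle, a removable vertex is a sink or has just one edge. The collider path in (P3) is then the only active path between $X$ and $Y$, so no other path is available to cancel it. Non-Degeneracy is thus close in spirit to the single-path faithfulness of Raskutti and Uhler (2018).

### 2.3 Repair Algorithm

An *oracle* labels every statement "independent" or "dependent". It is **adequate** for $G$ if it labels every m-separation independent and every protected statement dependent. Its other answers may be arbitrary.

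Given a set $\mathbf A\subseteq\mathbf V$, we define the following from the oracle's answers.

- $N(\mathbf A)$ is the undirected graph that joins two vertices of $\mathbf A$ when they are labeled dependent given the rest of $\mathbf A$.
- A **separator** of two vertices is a set of at most $\Delta$ other vertices of $\mathbf A$ given which they are labeled independent. Two vertices are **linked** if they have no separator.
- $W$ is **needed** if some two other vertices are linked to a common vertex (possibly $W$), have a separator, and have $W$ in all their separators.
- $W$ is **peelable** if it is not needed and its neighbors in $N(\mathbf A)$ are pairwise joined.

**Repair Algorithm**, on input $(X,Y\mid\mathbf S)$:

1. Set $\mathbf A=\mathbf V$.
2. While some vertex of $\mathbf A$ outside $\mathbf S\cup\{X,Y\}$ is peelable, delete one such vertex from $\mathbf A$.
3. Answer "separated" if and only if $\mathbf S$ separates $X$ from $Y$ in $N(\mathbf A)$.

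Recursive deletion of removable vertices is the idea of Mokhtarian et al. (2021) and Akbari et al. (2021). Their tests of removability assume faithfulness, and begin by finding the true neighbors of a vertex. Our test must work while some true edges look absent. It does so by letting only separations across a linked triple prevent a deletion.

In the next two lemmas the oracle is adequate for a MAG $G$, and $\mathbf A$ is a core.

**Lemma 2.3.** *$N(\mathbf A)$ is the augmented graph of $G_{\mathbf A}$, and every sink of $G_{\mathbf A}$ is peelable.*

*Proof.* Two vertices with no collider path in $G_{\mathbf A}$ are m-separated by the rest of $\mathbf A$, by (F1) and Lemma 2.1. Two vertices with such a path are labeled dependent, by (P3). This proves the first claim.

Let $W$ be a sink of $G_{\mathbf A}$. All edges at $W$ point into $W$, so two collider paths ending at $W$ combine into a walk without non-colliders. Hence the neighbors of $W$ in $N(\mathbf A)$ are pairwise joined.

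Suppose $W$ is needed because of $X$ and $Z$, both linked to $Q$. Non-adjacent vertices have a separator, so $Q$ is adjacent to both $X$ and $Z$. If $X$ and $Z$ are adjacent, their edge lies in a triangle, and by (P1) they have no separator. If they are not adjacent, they have a separator consisting of their ancestors in $G_{\mathbf A}$, and it omits the sink $W$. Both cases contradict the choice of $X$ and $Z$. ∎

**Lemma 2.4.** *Every peelable vertex is removable in $G_{\mathbf A}$.*

*Proof.* Suppose $W$ is peelable but not removable. Then $G_{\mathbf A}$ has a collider path $X,Q_h,\dots,Q_1,Q_0=W$, with $h\ge0$, and a vertex $Z$ off the path. Here $Q_0,\dots,Q_h$ are parents of $Z$, and $X$ is not adjacent to $Z$.

Both $X$ and $Z$ are neighbors of $W$ in $N(\mathbf A)$, so they are joined in $N(\mathbf A)$. By Lemma 2.3 there is a collider path $\gamma$ between them. For $0\le i\le h$, let $\pi_i$ be the path $X,Q_h,\dots,Q_i,Z$. Its only non-collider is $Q_i$, so $\gamma$ contests it.

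Let $\mathbf S\subseteq\mathbf A\setminus\{X,Z\}$ omit $W$, and let $i$ be the largest index with $Q_i\notin\mathbf S$. Then $\pi_i$ is open given $\mathbf S$, so by (P1) $\mathbf S$ is not a separator. Thus every separator of $X$ and $Z$ contains $W$. They do have a separator, since they are not adjacent.

Finally, $\pi_h$ is a contested path with two edges. By (P2), both $X$ and $Z$ are linked to $Q_h$. So $W$ is needed, a contradiction. ∎

**Theorem 2.5.** *Given an oracle adequate for a MAG $G$, the Repair Algorithm answers "separated" exactly when $\mathbf S$ m-separates $X$ and $Y$ in $G$. It takes $d^{O(\Delta)}$ steps. In particular, any two MAGs that satisfy the Markov, Tight-Faithfulness and Non-Degeneracy Assumptions with the same distribution are Markov equivalent.*

*Proof.* By Lemma 2.4 and induction, $\mathbf A$ is always a core. When step 2 ends, Lemma 2.3 shows that every sink of $G_{\mathbf A}$ lies in $\mathbf S\cup\{X,Y\}$. So $\mathbf A$ is the set of ancestors of $\mathbf S\cup\{X,Y\}$ in $G_{\mathbf A}$. By Lemma 2.3 and (F1), step 3 decides m-separation in $G_{\mathbf A}$, and by Lemma 2.1 this is m-separation in $G$.

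There are at most $d$ rounds, each examining $d^{O(\Delta)}$ statements. For the last claim, take $\Delta=d$. The true independence oracle is adequate for both MAGs, so the algorithm computes the m-separations of each. ∎

The repaired answers can be passed to any algorithm that is correct under faithfulness. In particular, FCI+ (Claassen et al., 2013) then returns the partial ancestral graph representing $[G]$ in time $d^{O(\Delta)}$.

## 3 Linear Gaussian Case

A linear Gaussian model on an ancestral graph is a system $\mathbf V=B\mathbf V+\boldsymbol\varepsilon$ with $\boldsymbol\varepsilon\sim N(0,\Omega)$ and $\Omega$ positive definite. The edge $X\to Y$ has parameter $B_{YX}$, the edge $X\leftrightarrow Y$ has parameter $\Omega_{XY}$, and all other entries of $B$ and off-diagonal entries of $\Omega$ are zero.

Such a system is Markov to its graph. Conversely, every nonsingular centered Gaussian distribution that is Markov to a MAG arises from such a system on that MAG (Richardson and Spirtes, 2002, Section 8). The error $\varepsilon_X$ is uncorrelated with the parents of $X$, so $\Omega_{XX}\le\operatorname{Var}X$. We write $\Sigma$ for the covariance matrix and $\rho(X,Y\mid\mathbf S)$ for partial correlations.

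We first show that Non-Degeneracy comes for free.

**Lemma 3.1.** *Consider a linear Gaussian model on a MAG $G$ in which $\Sigma$ has eigenvalues in $[1/\kappa,\kappa]$. Let $0<\lambda\le1$. Suppose that every edge parameter, and the partial correlation of every statement in (P1) or (P2), has absolute value at least $\lambda$. Then every protected statement has*

$$|\rho|\ \ge\ \mu:=\kappa^{-2}(\lambda/\kappa^2)^{\Delta}.$$

*Proof.* It remains to treat a core $\mathbf A$ and an uncontested collider path $\pi$ between $X$ and $Y$ in $G_{\mathbf A}$. This path has $\ell\le\Delta$ edges. The margin on $\mathbf A$ is Markov to the MAG $G_{\mathbf A}$, so it has parameters $(B',\Omega')$ on that graph. For an edge $e$, write $\theta_e$ for its parameter in $G$ and $\theta'_e$ for its parameter in $G_{\mathbf A}$.

*Step 1: $|\theta'_e|\ge\lambda/\kappa$ for every edge $e$ of $\pi$.*

Let $e$ be $W\to Z$ or $W\leftrightarrow Z$. Let $\mathbf S$ consist of the ancestors of $\{W,Z\}$ in $G_{\mathbf A}$ other than $W$ and $Z$.

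We claim that $\mathbf S$ m-separates $W$ and $Z$ in $G_{\mathbf A}-e$. Otherwise, by (F1), they are joined by a collider path $\gamma\neq e$ inside $\mathbf S\cup\{W,Z\}$. Wherever $e$ has an arrowhead, so does $\gamma$, since otherwise that endpoint would be a proper ancestor of itself or of the other endpoint. Substituting $\gamma$ for $e$ in $\pi$ gives a walk without non-colliders that avoids $e$. It contains a collider path that contests $\pi$, a contradiction.

This separation implies

$$\operatorname{Cov}(W,Z\mid\mathbf S)=\begin{cases}\theta'_e\operatorname{Var}(W\mid\mathbf S)&\text{if }e\text{ is }W\to Z,\\ \theta'_e&\text{if }e\text{ is }W\leftrightarrow Z.\end{cases}\tag{1}$$

The first case is the single-door criterion (Pearl, 2000). Setting $\theta'_e$ to zero changes $Z$ into $Z-\theta'_eW$ and leaves $W$ and $\mathbf S$ unchanged. In the resulting system the conditional covariance vanishes.

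In the second case, neither $W$ nor $Z$ has a proper descendant in $\mathbf S\cup\{W,Z\}$. So $\theta'_e$ enters the covariance matrix of that set only by being added to the $(W,Z)$ entry. At $\theta'_e=0$, the numerator of the conditional covariance is a polynomial in the other parameters, and it vanishes identically by the separation. This proves (1).

If $e$ lies in a triangle of $G$, then $|\rho(W,Z\mid\mathbf S)|\ge\lambda$ by (P1). Conditional variances lie in $[1/\kappa,\kappa]$, so (1) gives $|\theta'_e|\ge\lambda/\kappa$.

Suppose $e$ lies in no triangle. Every adjacency demanded by the definition of removability closes a triangle. Hence the vertices deleted on the way to $\mathbf A$ are also successively removable in $G-e$. By Lemma 2.1, $\mathbf S$ m-separates $W$ and $Z$ in $G-e$. The proof of (1) then applies to $G$ as well, and gives $\theta'_e=\theta_e$.

*Step 2: the precision matrix.*

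The precision matrix of $\mathbf A$ is $K=(I-B')^{\top}\Omega'^{-1}(I-B')$. The cofactor expansion of an inverse (see Jones and West, 2005) gives

$$(\Omega'^{-1})_{uv}=\sum_{\gamma}(-1)^{|\gamma|}\,\frac{\det\Omega'_{-\gamma}}{\det\Omega'}\prod_{e\in\gamma}\theta'_e .$$

Here $\gamma$ ranges over the bidirected paths from $u$ to $v$, including the trivial path when $u=v$. The number of its edges is $|\gamma|$, and $\Omega'_{-\gamma}$ omits its vertices.

In $K_{XY}$, the index $u$ is $X$ or a child of $X$, and $v$ is $Y$ or a child of $Y$. So the terms of $K_{XY}$ correspond to distinct trails from $X$ to $Y$ without non-colliders. Since $\pi$ is uncontested, its term is the only one.

The determinant ratio in that term is the reciprocal of the determinant of a conditional covariance matrix of at most $\ell+1$ errors. By Hadamard's inequality it is at least $\kappa^{-\ell-1}$. Therefore $|K_{XY}|\ge(\lambda/\kappa)^{\ell}\kappa^{-\ell-1}$. The diagonal entries of $K$ are at most $\kappa$, so $|\rho(X,Y\mid\mathbf A\setminus\{X,Y\})|\ge\mu$. ∎

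**Theorem 3.2.**

*(a) Among linear Gaussian MAG models with nonzero edge parameters that satisfy Tight-Faithfulness, the distribution determines the Markov equivalence class. In particular, this holds among all models with nonzero edge parameters and no tight cycle, with no faithfulness assumption.*

*(b) There is an absolute constant $C$ such that, under the hypotheses of Lemma 3.1 and given $\mu$ and $\Delta$, the class $[G]$ can be recovered with probability at least $1-\alpha$, in time $n\,d^{O(\Delta)}$, from*

$$n\ \ge\ C\mu^{-2}\big(\Delta\log d+\log(1/\alpha)\big)$$

*independent observations.*

*Proof.* (a) Each such model satisfies the hypotheses of Lemma 3.1 for some $\kappa$ and $\lambda$, so it satisfies Non-Degeneracy. Apply Theorem 2.5 and Lemma 2.2.

(b) Fix a set of $q$ variables and $0<t<1$. Its sample covariance matrix lies between $1-t$ and $1+t$ times the true one, in the semidefinite order, except with probability $2e^{C_1q-c_1nt^2}$ (Vershynin, 2018, Section 4.6). Schur complements inherit these bounds, so partial correlations then change by $O(t)$. Take a union bound over the sets of at most $4\Delta+2$ variables. With probability at least $1-\alpha$, all sample partial correlations $\hat\rho$ with at most $4\Delta$ conditioning variables are within $\mu/4$ of the truth.

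Label a statement with $|\mathbf S|\le\Delta$ dependent when $|\hat\rho|>\mu/2$. The other statements queried have the form $(X,Y\mid\mathbf R)$ with $\mathbf R=\mathbf A\setminus\{X,Y\}$. For these, following an idea of Bresler et al. (2008), compare $\mu/2$ with

$$\min_{\mathbf S\subseteq\mathbf R,\ |\mathbf S|\le2\Delta}\ \ \max_{\mathbf S'\subseteq\mathbf R,\ |\mathbf S'|\le2\Delta}\ |\hat\rho(X,Y\mid\mathbf S\cup\mathbf S')|.$$

Suppose $\mathbf A$ is a core. Let $\mathbf S^*$ be the set of vertices of $\mathbf R$ joined to $X$ or $Y$ in the augmented graph of $G_{\mathbf A}$. Then $|\mathbf S^*|\le2\Delta$, and conditioning $(X,Y)$ on any set between $\mathbf S^*$ and $\mathbf R$ is the same as conditioning on $\mathbf R$. Choosing $\mathbf S=\mathbf S^*$ for one inequality and $\mathbf S'=\mathbf S^*$ for the other shows that the population value of the statistic is $|\rho(X,Y\mid\mathbf R)|$.

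By Lemma 3.1, all answers received while $\mathbf A$ is a core agree with an adequate oracle. The induction in Theorem 2.5 keeps $\mathbf A$ a core, so the repaired answers are correct. Pass them to FCI+. ∎

The number three in the definition of a tight cycle cannot be lowered. Ambiguities on four-cycles are familiar (see Raskutti and Uhler, 2018), and the following one is easy to check.

**Proposition 3.3.** *There is a Gaussian distribution generated, with nonzero coefficients, by two DAGs that are not Markov equivalent. Each has a single cycle, which has four vertices and three non-colliders.*

*Proof.* Let $X,\varepsilon_A,\varepsilon_B$ be independent standard Gaussians, and put $A=X+\varepsilon_A$ and $B=X+\varepsilon_B$. Given $(A,B)$, the law of $X$ is $N((A+B)/3,\,1/3)$. Draw $Y$ from this same law, independently of $X$ given $(A,B)$.

The graph is $A\leftarrow X\to B$, $A\to Y\leftarrow B$. The distribution is symmetric in $X$ and $Y$, so the graph with $X$ and $Y$ exchanged generates it too. The two graphs have different unshielded colliders. ∎

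The effect of $A$ on $Y$ is $1/3$ in one model and $0$ in the other. Neither graph has a triangle, so both satisfy *k*-Triangle-Faithfulness for every $k$. Under that assumption alone, no consistent estimator can dispense with "can't tell" about structure.

## 4 Nonparametric Case

A causal model $M$ now has a DAG $D$ over $\mathbf V\cup\mathbf U$ with at most $m$ edges. The hidden variables $\mathbf U$ are independent roots with values in arbitrary standard Borel spaces. Hidden variables with the same children can be merged, so $m=d\,2^d$ accommodates any number of them. The measured variables take values in $[0,1]$.

**Smoothness and Positivity $(L,T)$:** For each $Y\in\mathbf V$, the conditional density $p(y\mid pa(Y))$ is at least $T>0$. It is $L$-Lipschitz in $y$ and the measured parents, for every value of the hidden parents.

The density $p$ of $\mathbf V$ then lies between $T^d$ and $(1+L)^d$. It is Lipschitz with a constant depending only on $d$ and $L$.

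We measure edges and dependences as Wang and Spirtes (2021) do. The **strength** of $X\to Y$, where $X$ may be hidden, is the supremum of $\|p(\cdot\mid x,\mathbf z)-p(\cdot\mid x',\mathbf z)\|_1$. The supremum is over $x$, $x'$ and the values $\mathbf z$ of the other parents of $Y$. Dependence is measured by

$$\epsilon(X,Y\mid\mathbf S)=\|p_{XY\mathbf S}-p_{X\mathbf S}\,p_{Y\mid\mathbf S}\|_1 .$$

For $\tau\ge0$, let $D_\tau$ keep the edges of $D$ with strength greater than $\tau$, and let $G_\tau$ be its MAG over $\mathbf V$. Let $\eta_\tau\le\tau$ be the largest strength of a deleted edge, or $0$ if no edge is deleted. Fix $k>0$ and $r\ge1$.

***k*-Tight-Faithfulness Assumption:** For every $0<\tau\le1$, every protected statement of $G_\tau$ satisfies

$$\epsilon(X,Y\mid\mathbf S)\ \ge\ k\tau^r-\eta_\tau/k.\tag{2}$$

This is a quantitative form of the two assumptions of Section 2.2. It has force only at scales where the deleted edges are much weaker than the retained ones. The bound vanishes with $\tau$, so edges and confounders may be arbitrarily weak.

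Any model for which $G_0$ satisfies Tight-Faithfulness and Non-Degeneracy satisfies (2) for some $k$. Below the smallest positive edge strength there are only finitely many positive dependences to bound. At or above it, the right side of (2) is negative once $k$ is small.

Let $\Phi$ be the class of all models that satisfy these assumptions with given $d,m,L,T,k,r$. We need three elementary bounds.

*Pruning.* Define a model $M_\tau$ on $D_\tau$ by fixing, in each conditional density, the argument of each deleted parent at some value. This model again satisfies Smoothness and Positivity. Change one argument at a time, and then one conditional density at a time. This shows that the laws of $M$ and $M_\tau$, without intervention or under any intervention, satisfy

$$\|P_M-P_{M_\tau}\|_1\le m\eta_\tau.\tag{3}$$

*Continuity.* For any two densities $p$ and $q$,

$$|\epsilon_p(X,Y\mid\mathbf S)-\epsilon_q(X,Y\mid\mathbf S)|\le4\|p-q\|_1.\tag{4}$$

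Indeed,

$$\|p_{X\mathbf S}p_{Y\mid\mathbf S}-q_{X\mathbf S}q_{Y\mid\mathbf S}\|_1\le\|p_{X\mathbf S}-q_{X\mathbf S}\|_1+\|p_{\mathbf S}-q_{\mathbf S}\|_1+\|p_{Y\mathbf S}-q_{Y\mathbf S}\|_1,$$

and each term on the right is at most $\|p-q\|_1$.

*Estimation.* Let $\hat p$ be the histogram of $n$ independent observations, with $\lceil n^{1/(d+2)}\rceil$ bins per axis. Its bias is $O(n^{-1/(d+2)})$. By Bernstein's inequality and a union bound over bins, its random error is $O(n^{-1/(d+2)}\sqrt{\log n})$ with probability tending to one. So, with $a_n=n^{-1/(d+3)}$,

$$\lim_{n\to\infty}\ \sup_{M\in\Phi}P_M^n\big(4\|\hat p-p\|_\infty>a_n\big)=0.\tag{5}$$

Let $\hat\epsilon$ denote the dependences computed from $\hat p$.

### 4.1 Uniform consistency in the inference of structure

No single threshold for $\hat\epsilon$ is safe, since some edge may have a strength near it. Nor can the strengths of hidden edges be estimated. We therefore run the Repair Algorithm at many thresholds and look for agreement.

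**Multiscale Repair Algorithm**

1. Let $J=(m+1)^2+m$. Define $t_1>\dots>t_{J+1}$ by $t_{J+1}=a_n$ and $t_{j+1}=t_j^{\,r+2}$.
2. For each $j\le J$, label a statement dependent when $\hat\epsilon>t_j^{\,r+1}$. Run the Repair Algorithm with this oracle and $\Delta=d$ on every statement, and record the table of answers.
3. Find $m+1$ consecutive values of $j$ with the same table. Output the equivalence class $\hat O_n$ of MAGs whose m-separations are given by that table. If there is no such run or no such MAG, output the class of the empty graph.

The algorithm does not need to know $k$, $L$ or $T$.

**Lemma 4.1.** *Suppose there are constants $C,\tau_0>0$ such that, for all $0<\tau\le\tau_0$, every m-separation of $G_\tau$ has $\epsilon\le C\eta_\tau$ and every protected statement of $G_\tau$ satisfies (2). Then the following holds for all $n$ beyond a bound depending only on $C,\tau_0,k,r,d,m$. If $|\hat\epsilon-\epsilon|\le a_n$ for every statement, then $\hat O_n=[G_\tau]$ for some $\tau\le t_1$.*

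*Proof.* Call $j$ *good* if no edge has strength in $(t_{j+1},t_j]$. These intervals are disjoint, so at most $m$ values of $j$ are not good.

Let $j$ be good and put $\tau=t_j$. Then $\eta_\tau\le\tau^{r+2}$ and $a_n\le\tau^{r+2}$. Also $\tau\le t_1\to0$. So for large $n$,

$$\hat\epsilon\le(C+1)\tau^{r+2}<\tau^{r+1}\quad\text{for every m-separation of }G_\tau,$$

$$\hat\epsilon\ge k\tau^r-(1+1/k)\tau^{r+2}>\tau^{r+1}\quad\text{for every protected statement of }G_\tau.$$

The oracle at $j$ is thus adequate for $G_\tau$. By Theorem 2.5, its table lists the m-separations of $G_\tau$.

There are at least $(m+1)^2$ good values, and they form at most $m+1$ blocks of consecutive integers. Some block therefore has at least $m+1$ members. Within a block the graph $G_{t_j}$ does not change, so step 3 finds a run. Any run of length $m+1$ contains a good value, so the output is $[G_{t_j}]$ for some good $j$. ∎

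**Theorem 4.2.** *There is a constant $c>0$, depending only on $d,m,r$, such that*

$$\lim_{n\to\infty}\ \inf_{M\in\Phi}P_M^n\big(\hat O_n=[G_\tau]\text{ for some }\tau\le n^{-c}\big)=1.$$

*Proof.* The model $M_\tau$ is Markov to $G_\tau$. By (3) and (4), every m-separation of $G_\tau$ has $\epsilon\le4m\eta_\tau$ in $M$. By (4) and (5), all estimates are within $a_n$ of the truth with probability tending to one uniformly. Apply Lemma 4.1, noting that $t_1=n^{-c}$ with $c=1/\big((d+3)(r+2)^J\big)$. ∎

By (3), the output is the exact equivalence class of a model whose response to every intervention is within $mn^{-c}$ of the truth. For each fixed model, it equals $[G_0]$ with probability tending to one.

In the Gaussian case without tight cycles, (2) need not be assumed.

**Corollary 4.3.** *Fix $d$ and $\kappa$. Consider all linear Gaussian models on MAGs without tight cycles for which $\Sigma$ has eigenvalues in $[1/\kappa,\kappa]$. Let $G_\tau$ keep the edges whose parameters exceed $\tau$ in absolute value. Run the Multiscale Repair Algorithm with $\hat\epsilon=|\hat\rho|$, $m=d^2$ and $r=d$. Then the conclusion of Theorem 4.2 holds over this class, with no faithfulness assumption and no lower bound on edge parameters.*

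*Proof.* The subgraph $G_\tau$ is ancestral and has no tight cycle. It is also maximal. A pair violating (F2) in $G_\tau$ would be adjacent in $G$, and that edge would be contested, contrary to Lemma 2.2.

The entries of $B$ are regression coefficients, so they are bounded. Since $\det(I-B)=1$, the inverse of $I-B$ is bounded too. Hence $\Omega=(I-B)\Sigma(I-B)^\top$ has eigenvalues bounded away from zero and infinity. All these bounds depend only on $d$ and $\kappa$.

For small $\tau$, setting the deleted parameters to zero therefore gives a model on $G_\tau$ whose covariance matrix has eigenvalues in $[1/(2\kappa),2\kappa]$. It changes every partial correlation by at most $C\eta_\tau$. In that model the m-separations of $G_\tau$ have $\rho=0$. By Lemma 3.1 with $\lambda=\tau$, its protected statements have $|\rho|\ge c_2\tau^d$, where $c_2>0$ depends only on $d$ and $\kappa$.

So the hypotheses of Lemma 4.1 hold with $\epsilon=|\rho|$. Sample partial correlations have error $O_P(n^{-1/2})$ uniformly, which is below $a_n$. ∎

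### 4.2 Uniform consistency in the inference of causal effects

Let $\mathbf X$ and $\mathbf Y$ be disjoint sets of measured variables. We use the IDP algorithm of Jaber et al. (2019). Given an equivalence class, it either reports that the class does not identify $p(\mathbf y\mid do(\mathbf x))$ or returns a formula $F$. The formula is built from the density of $\mathbf V$ by marginalization, multiplication and division. It equals $p(\mathbf y\mid do(\mathbf x))$ in every positive model whose MAG is in the class.

**Effect Estimation Algorithm:** Run IDP on $\hat O_n$. If it returns $F$, output $\hat p(\mathbf y\mid do(\mathbf x))=F(\hat p)$, with any other free variables of $F$ fixed at $0$ and division by zero read as $0$. Otherwise output "Unknown".

**Theorem 4.4.** *There is a constant $c'>0$, depending only on $d,m,r$, such that the following holds with probability tending to one uniformly over $\Phi$. For some $\tau\le n^{-c}$, the algorithm outputs an estimate for exactly those pairs $(\mathbf X,\mathbf Y)$ whose effect is identified by $[G_\tau]$. Each of these estimates satisfies*

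$$\sup_{\mathbf x}\ \big\|\hat p(\cdot\mid do(\mathbf x))-p_M(\cdot\mid do(\mathbf x))\big\|_1\le n^{-c'}.$$

*Proof.* Work on the event that $\hat O_n=[G_\tau]$ with $\tau\le n^{-c}$ and that $4\|\hat p-p\|_\infty\le a_n$. By Theorem 4.2 and (5), its probability tends to one uniformly. The first claim holds on this event.

Let $p_\tau$ be the density of $\mathbf V$ in $M_\tau$. The MAG of $M_\tau$ is $G_\tau$, so $F(p_\tau)$ is the effect in $M_\tau$. By (3), it is within $m\tau$ of the effect in $M$, in $L_1$ norm and for every $\mathbf x$.

The function $p-p_\tau$ is Lipschitz on $[0,1]^d$, with a constant depending only on $d$ and $L$. If its absolute value reaches $h$ at some point, it is at least $h/2$ on a cube with side proportional to $h$. So its $L_1$ norm is at least a constant times $h^{d+1}$. By (3),

$$\|p-p_\tau\|_\infty\le C(m\tau)^{1/(d+1)}.$$

For large $n$, both $\hat p$ and $p_\tau$ take values in $[T^d/2,\ 2(1+L)^d]$. On such functions, every subexpression of $F$ is bounded above and below by positive constants. By induction on the formula, $F$ is Lipschitz in the supremum norm. Only finitely many formulas can occur, so one Lipschitz constant $C'$ serves for all. The total error is at most

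$$C'\big(a_n+C(m\tau)^{1/(d+1)}\big)+m\tau .$$

For large $n$ this is below $n^{-c'}$, with $c'=c/(2d+2)$. ∎

## 5 Discussion

The triangle assumptions were designed to separate the part of faithfulness that must be assumed from the part that can be tested. Our results show that assuming somewhat more makes the rest unnecessary, even with hidden confounders. Around cycles with at most three non-colliders we assume faithfulness. Cancellations elsewhere, including those that hide an edge, are undone by the Repair Algorithm. This gives an answer to the question of Wang and Spirtes (2021) about latent variables, together with a guarantee that the estimator is informative uniformly over the model class.

The results have limits. Tight-Faithfulness is not implied by Triangle-Faithfulness. It is also a condition on the MAG, in which a hidden variable with three or more children already creates tight cycles. Proposition 3.3 shows that the number three is sharp, but not that every protected statement is necessary. The exponents in Section 4 are very small, and we make no claim that they are optimal. We have not treated selection bias or feedback.

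Two questions seem most natural. The first is whether cancellations along long cycles made almost entirely of colliders can also be corrected. The second is whether the logarithmic sample size of Theorem 3.2 can be kept when edges may be arbitrarily weak.
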